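# Sharp rates for confidence bands around Fourier and Legendre series estimators with a data-driven number of terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The honest, adaptive confidence bands of Chernozhukov, Chetverikov and Kato attain the minimax width $r_n(t)=(\log n/n)^{t/(2t+d)}$ at self-similar densities of smoothness $t$, provided that they use convolution or wavelet kernels. Their generic theory also admits Fourier and Legendre projection kernels. We determine how narrow an honest band containing such an estimator can be when the number of terms may depend on the data in any way.

For Laplace eigenfunctions ordered by eigenvalue on a closed manifold of dimension $d\ge2$, put $\kappa_*=d(d-1)/(2d+2)$. The optimal width over a Hölder–Zygmund ball has exact order $r_n(t-\kappa_*)$ if $t>\kappa_*$, and does not tend to zero otherwise. The lower bound holds at one fixed density, which for $t>\kappa_*$ is self-similar. For a deterministic number of terms, or one selected from a geometric grid, the loss of smoothness is $(d-1)/2>\kappa_*$. Unrestricted selection therefore gains a polynomial factor when $t>\kappa_*$, even if $t$ is known. For Legendre polynomials and Hölder balls on $[-1,1]$, the exact order is $(\log n)^{1/(t+1)}n^{-t/(2t+2)}$. As a by-product, on the manifolds above, every function of smoothness $t$ has a uniformly convergent subsequence of partial sums if and only if $t>\kappa_*$.

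## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on a $d$-dimensional space $\mathcal X$, and that $\varphi_1,\varphi_2,\dots$ is an orthonormal basis of $L^2(\mathcal X)$. The series estimator with $J$ terms is
$$
\hat f_J(x)=\frac1n\sum_{i=1}^nK_J(X_i,x),\qquad K_J(y,x)=\sum_{j\le J}\varphi_j(y)\varphi_j(x).
$$
Its mean is the partial sum $S_Jf$ of the expansion of $f$.

A confidence band $\mathcal C_n$ assigns a random interval to each point of $\mathcal X$. Its *width* $|\mathcal C_n|$ is the supremum of their lengths. It is *honest* at level $\alpha$ over a class $\mathcal F$ if $\liminf_n\inf_{f\in\mathcal F}\mathrm P_f(f\in\mathcal C_n)\ge1-\alpha$. We call $\mathcal C_n$ a *series band* if it contains the graph of $\hat f_{\hat J}$ for some random index $\hat J$. This allows any selection rule, critical value, variance estimator and allowance for bias. Our question is how narrow an honest series band can be.

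Chernozhukov, Chetverikov and Kato [7] showed that such bands can be calibrated without an extreme value limit theorem. They named Fourier and Legendre estimators among the cases that their method opens up. Their adaptivity result, Theorem 4.1 of [7], is stated only for convolution and wavelet kernels. Under a self-similarity condition, and with the resolution selected from a geometric grid by a bootstrap version of Lepski's method, it yields bands of width
$$
r_n(t)=(\log n/n)^{t/(2t+d)}.
$$
We find how much of this conclusion can be carried over to the other kernels.

The classical obstacle is that the operators $S_J$ are not uniformly bounded in the supremum norm. This fact does not settle the question. The function that is bad for $S_J$ depends on $J$, whereas $\hat J$ is chosen after $f$. What matters is a quantity of the form $\sup_f\min_J$, and it turns out to differ from $\min_J\sup_f$ by a polynomial factor.

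For eigenfunctions ordered by eigenvalue on a closed manifold of dimension $d\ge2$, the optimal width at smoothness $t$ is of order $r_n(t-\kappa)$ when $t>\kappa$. It does not tend to zero when $t\le\kappa$. The loss $\kappa$ is as follows.

| Choice of the number of terms | Loss of smoothness $\kappa$ |
|---|---|
| Deterministic, or selected from a geometric grid | $\frac{d-1}{2}$ |
| Selected from about $J^a$ evenly spaced values in each $[J,2J]$, with $0\le a\le\frac1{d+1}$ | $\frac{(d-1)(1-a)}{2}$ |
| Selected without restriction | $\frac{d(d-1)}{2(d+1)}$ |

For example, let $d=3$ and $t=1$. The minimax width is $(\log n/n)^{1/5}$. The best series band has width $(\log n/n)^{1/14}$, and a series band that uses a geometric grid cannot shrink uniformly. We also show that Lepski-type rules lose at least $(d-1)/2$, however fine their grid is.

The new exponent has a simple explanation. A bounded wave of frequency about $N$, confined to a ball of radius $\rho$, can produce partial sums of size $(N\rho)^{(d-1)/2}$ throughout a window of $1/\rho$ frequencies. Spoiling every cutoff in $[N,2N]$ takes $N\rho$ such waves, and there is room for $\rho^{-d}$ disjoint balls. These numbers agree at $\rho=N^{-1/(d+1)}$. We carry out this construction and prove that no function is worse.

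Two restrictions should be kept in mind. Our lower bounds concern series bands, and they do not apply to bands around smoothly weighted sums. The ordering of the basis also matters. On the torus we order frequencies by Euclidean length, a choice left open in [7]; summation over cubes loses at most logarithmic factors.

### 1.1. Related references

Limits on adaptive bands were obtained in [1, 3, 14, 20], and the self-similarity condition of [7] comes from [11]. Those limits are information-theoretic and do not distinguish between kernels. Uniform upper bounds for series estimators with a deterministic number of terms appear in [2, 6, 13]. Bands on homogeneous manifolds based on localized kernels are constructed in [17].

The growth of the norm of $S_J$ is classical; see [12] for Legendre series, [19] for multiple Fourier series, and [22] for related results on manifolds. To our knowledge, the only bounds previously available for an arbitrary $\hat J$ were the minimax lower bound and the upper bound implied by this norm. We improve both and make them meet.

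On the circle, functions all of whose partial sums approximate poorly were constructed by Busko [4] and Oskolkov [21]. Our construction for Legendre series is of that kind and uses Fejér's classical example as its building block.

Averages of spherical partial sums are studied in the theory of strong summability [18, 24]. There the point of evaluation is fixed before averaging, whereas here it moves with $J$. Our upper bound combines the orthogonality argument of that theory with the decomposition of a multiplier by propagation distance [5, 9]. We have not found the exponent $d(d-1)/(2d+2)$ in this literature.

### 1.2. Organization of the paper

Section 2 gives the analytic results, and Section 3 applies them to confidence bands. Section 4 treats Legendre polynomials. The proofs are in the Appendix.

### 1.3. Notation

We write $\|g\|$ for the supremum norm and $\|T\|$ for the corresponding operator norm. The relation $f\in\mathcal C_n$ means that the band contains the graph of $f$. Positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$ and on the fixed parameters of the statement at hand. We write $A\asymp B$ if $cB\le A\le CB$.

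## 2. The best partial sum of an eigenfunction expansion

In Sections 2 and 3, $\mathcal X$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$. Densities are taken with respect to the normalized volume $\mu$. The basis consists of real eigenfunctions,
$$
-\Delta\varphi_j=\lambda_j^2\varphi_j,\qquad 0=\lambda_1<\lambda_2\le\cdots,
$$
with ties broken arbitrarily. The periodic cube $[-1,1]^d$ gives multiple Fourier series, and the sphere gives spherical harmonics.

Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. Let $V_N$ be the operator with kernel
$$
V_N(y,x)=\sum_j\chi(\lambda_j/N)\varphi_j(y)\varphi_j(x).
$$
For $t>0$, the Hölder–Zygmund space $C^t$ has the norm
$$
\|g\|_t=\|g\|+\sup_{N\ge1}N^t\|g-V_Ng\|.
$$
For noninteger $t$ it is the usual Hölder space; see [8, 10]. Let $\Sigma(t,L)$ be the set of densities with $\|f-V_Nf\|\le LN^{-t}$ for all $N\ge1$. Its members satisfy $\|f\|\le L+C$, because $V_1$ has a bounded kernel.

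**Definition 2.1 (Candidate sets).** Let $a\in[0,1]$. A set $\mathcal J\subset\mathbb N$ has *growth* $(a,C_1)$ if $\#(\mathcal J\cap[J,2J])\le C_1J^a$ for all $J\ge1$. The *regular set* $\mathcal J_a$ consists of the integers $2^k+i\lceil2^{k(1-a)}\rceil$ that are smaller than $2^{k+1}$, for integers $i,k\ge0$.

Thus $\mathcal J_0$ is a geometric grid, $\mathcal J_1=\mathbb N$, and $\mathcal J_a$ has growth $(a,C)$. Put
$$
\kappa(a)=\frac{d-1}2\Big(1-\min\Big\{a,\frac1{d+1}\Big\}\Big),\qquad \kappa_*=\kappa(1)=\frac{d(d-1)}{2(d+1)}.
$$
Our first main result is the following example.

**Theorem 2.1 (A density with no good partial sum).** *Let $t,L>0$, and let $\mathcal J$ have growth $(a,C_1)$. There is a density $f=f_{\mathcal J}\in\Sigma(t,L)$ with $1/2\le f\le3/2$ such that*
$$
cJ^{(\kappa(a)-t)/d}\le\|S_Jf-f\|\le CJ^{(\kappa(a)-t)/d}\qquad\text{for all }J\in\mathcal J. \tag{2.1}
$$
*The constants depend only on $\mathcal X,t,L,a,C_1$.*

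The next theorem shows that the example is extremal for regular candidate sets.

**Theorem 2.2 (Average size of partial sums).** *Let $I$ be a set of $M$ integers in $[J_0,2J_0]$, any two of which differ by at least $J_0/M$, where $J_0\in\mathbb N$. Put*
$$
Q=\big(J_0/\min\{M,J_0^{1/(d+1)}\}\big)^{(d-1)/(2d)}.
$$
*For bounded $g$ and for $g\in C^t$, respectively,*
$$
\Big(\frac1M\sum_{J\in I}\|S_Jg\|^2\Big)^{1/2}\le CQ\|g\|,\qquad
\Big(\frac1M\sum_{J\in I}\|S_Jg-g\|^2\Big)^{1/2}\le CQJ_0^{-t/d}\|g\|_t. \tag{2.2}
$$

The case $M=1$ is the classical bound on $\|S_J\|$. The choice $I=\mathcal J_a\cap[2^k,2^{k+1})$ has $M\asymp2^{ka}$ and gives
$$
\min_{J\in\mathcal J_a\cap[2^k,2^{k+1})}\|S_Jg-g\|\le C2^{k(\kappa(a)-t)/d}\|g\|_t. \tag{2.3}
$$
Taking $a=1$ in (2.1) and (2.3), we obtain the following.

**Corollary 2.1 (Uniformly convergent subsequences).** *Every $g\in C^t$ has a uniformly convergent subsequence of partial sums if and only if $t>\kappa_*$.*

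**Comment 2.1 (Self-similarity).** With $J=\lfloor2^{ld}\rfloor$, Condition L2 of [7] asks that $\|S_Jf-f\|\asymp J^{-s/d}$ for some $s>0$. If $t>\kappa_*$, then $f_{\mathbb N}$ satisfies it with $s=t-\kappa_*$. This density is also bounded away from zero and infinity. Hence these assumptions of [7] do not exclude the example.

For wavelet kernels, self-similarity is a generic property [11]. For the present kernels, when required for all large $J$, it holds only on a nowhere dense subset of $C^t$. To see this, consider
$$
p(g)=\limsup_{J\to\infty}J^{(t-\kappa(0))/d}\|S_Jg-g\|.
$$
This seminorm is continuous by (2.2) with $M=1$, and it is nonzero by Theorem 2.1 with $a=0$. If $\|S_Jg-g\|\asymp J^{-s/d}$, then (2.3) forces $s\ge t-\kappa_*$. Such a $g$ therefore lies in the proper closed subspace $\{p=0\}$.

## 3. Optimal width of honest series bands

### 3.1. Main result

We use the convention $r_n(0)=1$.

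**Theorem 3.1 (Lower bound for every selection rule).** *Let $t,L>0$ and $s=\max\{t-\kappa(a),0\}$. Let the nonempty set $\mathcal J$, which may depend on $n$, have growth $(a,C_1)$. For $f=f_{\mathcal J}$ and some $c>0$,*
$$
\mathrm P_f\Big(\inf_{J\in\mathcal J}\|\hat f_J-f\|\le c\,r_n(s)\Big)\to0.
$$
*Consequently, every series band with $\hat J\in\mathcal J$ satisfies*
$$
\mathrm P_f\big(f\in\mathcal C_n,\ |\mathcal C_n|\le c\,r_n(s)\big)\to0.
$$

An honest series band is thus wider than $c\,r_n(s)$ with probability at least $1-\alpha-o(1)$. With $\mathcal J=\mathbb N$, one density works for all sample sizes and all rules, including an oracle that knows $f$. A deterministic number of terms corresponds to a singleton $\mathcal J$, and hence to $a=0$.

### 3.2. Attaining the bound

Write $\tilde f_N(x)=n^{-1}\sum_iV_N(X_i,x)$, and fix $\underline t>0$.

**Algorithm 1 (Minimum distance selection).** Let $\tilde f=\tilde f_N$ with $N=(n/\log n)^{1/(2\underline t+d)}$. Choose $\hat J$ to minimize $\|\hat f_J-\tilde f\|$ over $J\in\mathcal J_a\cap[1,n]$. Report the band with center $\hat f_{\hat J}$ and half-width
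$$
\|\hat f_{\hat J}-\tilde f\|+C_2r_n(\underline t).
$$

**Theorem 3.2 (Matching upper bound).** *Let $C_2$ be sufficiently large, depending on $\mathcal X,\underline t,L$. For large $n$, the band of Algorithm 1 satisfies*
$$
\inf_{f\in\Sigma(\underline t,L)}\mathrm P_f(f\in\mathcal C_n)\ge1-1/n.
$$
*For every $t\ge\underline t$ with $t>\kappa(a)$, and for large $n$,*
$$
\sup_{f\in\Sigma(t,L)}\mathrm P_f\Big(|\mathcal C_n|>C\{r_n(t-\kappa(a))+r_n(\underline t)\}\Big)\le1/n.
$$

Taking $\underline t=t$ shows that Theorem 3.1 is sharp for $\mathcal J_a$. Moreover, one band is optimal among series bands with $\hat J\in\mathcal J_a$ simultaneously for all $t\in[\underline t,\underline t+\kappa(a)]$ that exceed $\kappa(a)$. No self-similarity is needed for this.

When $t>(d-1)/2$ is known, (2.2) with $M=1$ and Lemma A.3(i) show that a deterministic $J$ attains $r_n(t-(d-1)/2)$. This completes the table in the Introduction.

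**Comment 3.1 (Randomized tuning).** Suppose that $t>\kappa_*$ is known, and put $s=t-\kappa_*$. Draw $\hat J$ uniformly from the integers in $[J_0,2J_0)$, independently of the data, with $J_0\asymp(n/\log n)^{d/(2s+d)}$. By (2.2), Markov's inequality and Lemma A.3(i), the error is $O_{\mathrm P}(r_n(s))$ uniformly over $\Sigma(t,L)$. Blind randomization therefore achieves the worst-case rate of the oracle.

### 3.3. Lepski-type rules

Lepski's method accepts an estimator only if it agrees, up to the noise level, with those having more terms. This is true of Algorithm 2 in [7] whenever its critical value is $O(\sqrt{\log n})$ and its standard deviation estimates for comparisons with $\hat f_J$ are $O(\sqrt J)$. Such a rule cannot benefit from a finer grid.

**Theorem 3.3 (Lower bound for Lepski-type rules).** *Let $t,L>0$, $s=\max\{t-(d-1)/2,0\}$, $\mathcal J=\{2^{ld}:l\in\mathbb N\}$ and $f=f_{\mathcal J}$. Let $\hat J$ take arbitrary values in $\mathbb N$. Suppose that, with $\mathrm P_f$-probability tending to one,*
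$$
\|\hat f_{\hat J}-\hat f_J\|\le C_3\sqrt{J\log n/n}\quad\text{for all }J\in\mathcal J\text{ with }\hat J<J\le(n/\log n)^{d/(2s+d)}.
$$
*Then $\mathrm P_f(\|\hat f_{\hat J}-f\|\le c\,r_n(s))\to0$ for some $c>0$.*

## 4. Series bands based on Legendre polynomials

Now let $\mathcal X=[-1,1]$ and $d\mu=dx/2$. Take $\varphi_j=p_{j-1}$, where $p_k$ is the orthonormal Legendre polynomial of degree $k$. In this section $\Sigma(t,L)$ is the usual Hölder ball of densities: derivatives of order at most $\lceil t\rceil-1$ are bounded by $L$, and the last has Hölder constant at most $L$ with exponent $t-\lceil t\rceil+1$. Put
$$
\ell_n(t)=(\log n)^{1/(t+1)}n^{-t/(2t+2)}.
$$

**Theorem 4.1 (Optimal width for Legendre series).** *Let $t>0$, $L>1$ and $\varepsilon>0$. There are $c,C>0$ such that the following hold for large $n$.*

*(i) There is a density $f\in\Sigma(t,L)$, depending on $n$, with $1/2\le f\le3/2$, such that every series band satisfies*
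$$
\mathrm P_f\big(f\in\mathcal C_n,\ |\mathcal C_n|\le c\,\ell_n(t)\big)\le\varepsilon.
$$

*(ii) There is a series band such that, for all $f\in\Sigma(t,L)$,*
$$
\mathrm P_f(f\notin\mathcal C_n)\le1/n,\qquad \mathrm P_f\big(|\mathcal C_n|>C\ell_n(t)\big)\le\varepsilon.
$$

The rate $\ell_n(t)$ is polynomially slower than $r_n(t)$. For $t>1/2$, it is polynomially faster than the rate $n^{-(2t-1)/(4t+2)}$ obtained from the classical bound $\|S_J\|\le C\sqrt J$.

## Appendix A: Some technical tools

Appendices A–C use the setting of Section 2. Let $\Lambda=\sqrt{-\Delta}$, so that $m(\Lambda)$ has kernel $\sum_jm(\lambda_j)\varphi_j(x)\varphi_j(y)$. We use four known facts.

**(F1) Local Weyl law** [15]. For some $c_0>0$, uniformly in $x$ and $R\ge0$,
$$
\sum_{\lambda_j\le R}\varphi_j(x)^2=c_0R^d+O((1+R)^{d-1}).
$$

**(F2) Finite propagation speed** [5]. If $m$ is an even Schwartz function with Fourier transform supported in $[-\rho,\rho]$, then $m(\Lambda)(x,y)=0$ when $\operatorname{dist}(x,y)>\rho$.

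**(F3) Hadamard's parametrix** ([16], Sections 17.4–17.5; [23], Chapters 2–3). Let $H_\gamma(s)=s_+^\gamma/\Gamma(\gamma+1)$, defined for all real $\gamma$ by analytic continuation. There are $\tau_0>0$, an integer $\nu_0$ and bounded functions $u_\nu,e$ such that, for $r=\operatorname{dist}(x,y)<\tau_0$,
$$
\cos(\tau\Lambda)(x,y)=\sum_{\nu=0}^{\nu_0}u_\nu(x,y)\,\tau H_{\nu-(d+1)/2}(\tau^2-r^2)+e(\tau,x,y)
$$
as distributions in $\tau\in(0,\tau_0)$.

**(F4) Localization** ([8], Section 3). For $N\ge1$,
$$
|V_N(x,y)|\le CN^d(1+N\operatorname{dist}(x,y))^{-d-1}.
$$
In particular, $\|V_N\|\le C$.

From (F1) and the Cauchy–Schwarz inequality,
$$
\sum_{q\le\lambda_j\le q+1}|\varphi_j(x)\varphi_j(y)|\le C(1+q)^{d-1},\qquad \lambda_J=(J/c_0)^{1/d}+O(1),\qquad K_J(x,x)\le CJ. \tag{A.1}
$$
For $1/R\le\rho\le1$, put $w_{R,\rho}(\lambda)=(1+\rho|\lambda-R|)^{-d-1}$. This weight varies by a bounded factor on unit intervals. Since $1+q\le2R(1+\rho|q-R|)$, we have
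$$
\sum_jw_{R,\rho}(\lambda_j)\varphi_j(x)^2\le C\sum_{q=0}^\infty(1+q)^{d-1}w_{R,\rho}(q)\le CR^{d-1}/\rho. \tag{A.2}
$$

**Lemma A.1 (Splitting a partial sum).** *Let $R=\lambda_J$ and $1/R\le\rho\le1$. Then $S_J=T_{J,\rho}+D_{J,\rho}$, where:*

*(i) $T_{J,\rho}$ is a function of $\Lambda$, its kernel vanishes at distances greater than $\rho$, and $\|T_{J,\rho}\|\le C(R\rho)^{(d-1)/2}$;*

*(ii) $D_{J,\rho}\varphi_j=d_j\varphi_j$ with $|d_j|\le Cw_{R,\rho}(\lambda_j)$.*

*Proof.* Take an even Schwartz function $\eta$ with integral one and Fourier transform supported in $[-1,1]$. Set
$$
h_\rho(\lambda)=\int_{-R}^R\rho\,\eta(\rho(\lambda-s))\,ds,\qquad T_{J,\rho}=h_\rho(\Lambda).
$$
The support property follows from (F2). The decay of $\eta$ gives $|1\{\lambda\le R\}-h_\rho(\lambda)|\le Cw_{R,\rho}(\lambda)$ for $\lambda\ge0$. The indicators $1\{j\le J\}$ and $1\{\lambda_j\le R\}$ can differ only where $\lambda_j=R$, and the weight equals one there. This proves (ii).

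Choose $\rho_*=2^{-i}\rho\in[1/R,2/R)$. Write $h_\rho$ as $h_{\rho_*}$ plus the differences $h_r-h_{r/2}$ for $r=2\rho_*,4\rho_*,\dots,\rho$. The piece at scale $r$, including the first, is bounded by $Cw_{R,r}$ on $[0,\infty)$. For fixed $x$, its kernel is supported in a ball of measure at most $Cr^d$. By (A.2), the squared $L^2$ norm of this kernel is at most $CR^{d-1}/r$. Its $L^1$ norm is therefore at most $C(Rr)^{(d-1)/2}$. Summing the geometric series proves (i). $\square$

Fix a nonzero, nonnegative $\phi\in C_c^\infty((1/2,1))$, and define the Schwartz function $\psi(v)=\int\phi(s)\sin(vs)\,ds$. Put
$$
m_{R,\rho}(\lambda)=\psi(\rho(R-\lambda))+\psi(\rho(R+\lambda))=2\int\phi(s)\sin(R\rho s)\cos(\lambda\rho s)\,ds. \tag{A.3}
$$

**Lemma A.2 (Focusing waves).** *There is $\rho_0\in(0,1)$ with the following property. Let $\rho\le\rho_0$, $R\rho\ge1/\rho_0$, $z\in\mathcal X$ and $u=m_{R,\rho}(\Lambda)(\cdot,z)$. Then $u$ vanishes at distances greater than $\rho$ from $z$, and*
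$$
\|u\|\le C\rho^{-d}(R\rho)^{(d-1)/2}.
$$
*Moreover, $S_Ju(z)\ge cR^{d-1}/\rho$ whenever $|\lambda_J-R|\le1/\rho$.*

*Proof.* The support property follows from (F2). Suppose that $\operatorname{dist}(x,z)=\rho v$ with $0\le v\le1$, and insert (F3) into (A.3). The remainder contributes $O(1)$. By homogeneity, the term with $\gamma=\nu-(d+1)/2$ contributes
$$
2u_\nu(x,z)\,\rho^{1+2\gamma}\big\langle H_\gamma(s-v),\ \phi(s)s(s+v)^\gamma\sin(R\rho s)\big\rangle.
$$
The functions $\phi(s)s(s+v)^\gamma$ form a bounded family in $C_c^\infty((1/2,1))$. The Fourier transform of $H_\gamma$ is homogeneous of degree $-\gamma-1$ and smooth away from zero. Convolving it with a Schwartz function shows that the pairing is $O((R\rho)^{-\gamma-1})$, uniformly in $v$. The term is thus $O(\rho^{2\nu-d}(R\rho)^{(d-1)/2-\nu})$, which proves the bound on $\|u\|$.

Next, $S_Ju(z)=\sum_{j\le J}m_{R,\rho}(\lambda_j)\varphi_j(z)^2$. Completing the last eigenspace changes this sum by $O(R^{d-1})$. The multiplier is bounded and has bounded total variation, and $\lambda_J\le2R$. Integration by parts in (F1) therefore gives
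$$
S_Ju(z)=c_0d\int_0^{\lambda_J}m_{R,\rho}(\lambda)\lambda^{d-1}d\lambda+O(R^{d-1}).
$$
Substitute $v=\rho(R-\lambda)$ and use the rapid decay of $\psi$. With $v_0=\rho(R-\lambda_J)\in[-1,1]$, we obtain
$$
S_Ju(z)=c_0d\,\frac{R^{d-1}}\rho\Big\{\int_{v_0}^\infty\psi(v)\,dv+O\Big(\rho+\frac1{R\rho}\Big)\Big\}.
$$
The integral equals $\int\phi(s)\cos(v_0s)s^{-1}ds$, which is at least $\cos(1)\int\phi(s)s^{-1}ds>0$. Taking $\rho_0$ small completes the proof. $\square$

**Lemma A.3 (Stochastic error).** *Fix $\bar f,c_2>0$, and let $n^{c_2}\le N^d\le n/\log n$.*

*(i) If $\|f\|\le\bar f$, then for large $n$, with probability at least $1-1/n$,*
$$
\|\tilde f_N-V_Nf\|\le C\sqrt{N^d\log n/n},\qquad \|\hat f_J-S_Jf\|\le C\sqrt{J\log n/n}\quad\text{for all }J\le n/\log n.
$$

*(ii) For some $c>0$, uniformly over densities with $1/2\le f\le3/2$,*
$$
\mathrm P_f\Big(\|\tilde f_N-V_Nf\|\le c\sqrt{N^d\log n/n}\Big)\to0.
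$$

*Proof.* (i) By (A.1), both $|K_J(X_1,x)|$ and its second moment are at most $CJ$. The same holds for $V_N$, with $N^d$ in place of $J$. By Sobolev embedding, these kernels are Lipschitz in $x$ with constants at most $n^C$. Apply Bernstein's inequality and a union bound over $J$ and over a sufficiently fine net of polynomial size.

(ii) We use the standard second moment argument for a mixture of alternatives. By (F4) and $V_N1=1$, there is a constant $A$ such that $|V_N(\cdot,x)|$ has integral at least $1/2$ over the ball of radius $A/N$ about $x$. Choose $m\ge cN^d$ disjoint balls $B_i$ of this radius, with centers $x_i$. Put
$$
e_i=1_{B_i}\operatorname{sign}V_N(\cdot,x_i),\qquad \bar e_i=e_i-\mathrm E_fe_i,\qquad f_i=f(1+\beta\bar e_i),
$$
where $\beta=\delta\sqrt{N^d\log n/n}$ and $\delta\le1/4$. Each $f_i$ is a density.

We have $\mathrm E_f\bar e_i^2\le CN^{-d}$, and $|\mathrm E_f\bar e_i\bar e_k|\le CN^{-2d}$ for $i\ne k$. The sample likelihood ratios $Z_i$ of $f_i$ to $f$ satisfy $\mathrm E_fZ_iZ_k=(1+\beta^2\mathrm E_f\bar e_i\bar e_k)^n$. For a small fixed $\delta$, it follows that
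$$
\mathrm E_f\Big(\frac1m\sum_iZ_i-1\Big)^2\le\frac{n^{C\delta^2}}m+\exp(CN^{-d}\log n)-1\to0. \tag{A.4}
$$

Under $f_i$, the variable $\tilde f_N(x_i)-V_Nf(x_i)$ has mean at least $\beta(1/4-CN^{-d})$ and variance at most $CN^d/n=o(\beta^2)$. Hence the event $\{\|\tilde f_N-V_Nf\|\le\beta/8\}$ has probability tending to zero under $f_i$, uniformly in $i$. By (A.4), the same is true under $f$. $\square$

## Appendix B: Proofs for Section 2

**Proof of Theorem 2.1.** After increasing $C_1$, we may assume that $\mathcal J$ contains all powers of two. Let $b=\min\{a,1/(d+1)\}$ and $\kappa=\kappa(a)$. We shall choose a small $\delta$, then a large $k_0$, and finally a small $\epsilon$.

*Step 1: Frequencies and centers.* For $k\ge k_0$, write $N=2^k$ and $\rho_k=\delta N^{-b}$. Let $\mathcal R_k$ be a maximal $\rho_k^{-1}$-separated subset of $\{\lambda_J:J\in\mathcal J\}\cap[N,2N)$. By (A.1) and the growth condition,
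$$
\#\mathcal R_k\le\min\{CN^{ad},\,1+N\rho_k\}\le CN^{bd},
$$
with $C$ independent of $\delta\le1$.

Fix two balls at positive distance from each other. Use one for even $k$ and the other for odd $k$. For a small $c_1\le1$, independent of $\delta$, we can place points $z_R$, $R\in\mathcal R_k$, in the appropriate ball at mutual distances at least $c_1N^{-b}$. We also take $c_1$ smaller than the distance between the two balls. Each center in block $k$ is then at distance at least $c_1N^{-b}$ from every other center in blocks $k-1,k,k+1$. Require $\delta<\min\{c_1/4,\rho_0\}$.

*Step 2: The density.* Put $B_k=(N\rho_k)^{(d-1)/2}=\delta^{(d-1)/2}N^\kappa$ and $A_k=\rho_k^{-d}B_k$, so that
$$
N^{d-1}/(\rho_kA_k)=B_k.
$$
Define
$$
g_R=A_k^{-1}m_{R,\rho_k}(\Lambda)(\cdot,z_R),\qquad G_k=\sum_{R\in\mathcal R_k}g_R.
$$
The summands have disjoint supports, so Lemma A.2 gives $\|G_k\|\le C$.

Let $\widetilde G_k$ be the part of the expansion of $G_k$ with $\lambda_j\in[3N/4,3N]$. For $\lambda\ge0$ outside this interval and $R\in\mathcal R_k$, we have $\rho_k|\lambda\pm R|\ge c\delta\max\{N,\lambda\}^{1-b}$. Since $\psi$ decays faster than any power, (A.1) implies that, for $k_0$ large,
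$$
\sum_{\lambda_j\notin[3N/4,3N]}|\langle G_k,\varphi_j\rangle|\,\|\varphi_j\|\le1.
$$
Thus $\|\widetilde G_k\|\le C$, and $\|S_J(G_k-\widetilde G_k)\|\le1$ for every $J$. Set
$$
f=1+\epsilon\sum_{k\ge k_0}2^{-kt}\widetilde G_k.
$$
Each $\widetilde G_k$ has mean zero, and it is reproduced by $V_{N'}$ when $N'\ge6\cdot2^k$. Hence $\|f-1\|\le C\epsilon$ and $\|f-V_{N'}f\|\le C\epsilon(N')^{-t}$ for all $N'\ge1$. For small $\epsilon$, the function $f$ is a density in $\Sigma(t,L)$ with values in $[1/2,3/2]$.

*Step 3: Interference between waves.* Let $J\in\mathcal J$ have $\lambda_J\in[N,2N)$, where $N=2^k$ and $k>k_0$. The operator $S_J$ reproduces $\widetilde G_{k'}$ for $k'\le k-2$ and annihilates it for $k'\ge k+2$. Therefore, uniformly on $\mathcal X$,
$$
S_Jf-f=\epsilon\sum_{|k'-k|\le1}2^{-k't}S_JG_{k'}+O(\epsilon N^{-t}). \tag{B.1}
$$
Split $S_J=T+D$ by Lemma A.1 at the scale $\sigma=c_1N^{-b}/2$.

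Let $|k'-k|\le1$. The separation of $\mathcal R_{k'}$ and the decay of $\psi$ give
$$
\sum_{R'\in\mathcal R_{k'}}\ \sup_{q\le\lambda\le q+1}|m_{R',\rho_{k'}}(\lambda)|\le C\qquad\text{for all }q\ge0.
$$
Group the eigenvalues into unit intervals and apply (A.1) and (A.2). This yields
$$
\sum_{R'\in\mathcal R_{k'}}\|Dg_{R'}\|\le\frac C{A_{k'}}\sum_{q=0}^\infty(1+q)^{d-1}w_{\lambda_J,\sigma}(q)\le\frac{CN^{d-1}}{A_k\sigma}\le C\delta B_k, \tag{B.2}
$$
where $C$ does not depend on $\delta$. Since $\|TG_{k'}\|\le CN^\kappa$ and $N\asymp J^{1/d}$, the upper bound in (2.1) follows from (B.1) and (B.2).

*Step 4: The lower bound.* By maximality, some $R\in\mathcal R_k$ satisfies $|R-\lambda_J|\le1/\rho_k$. Lemma A.2 gives $S_Jg_R(z_R)\ge cB_k$, with $c$ independent of $\delta$. For every other $R'$ in the three blocks, $Tg_{R'}(z_R)=0$, because $\sigma+\rho_{k'}<c_1N^{-b}$. By (B.1) and (B.2),
$$
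(S_Jf-f)(z_R)\ge\epsilon N^{-t}\{(c-C\delta)B_k-C\}.
$$
Fix $\delta$ so that $C\delta\le c/2$. Since $B_k\asymp N^\kappa\to\infty$, this proves (2.1) for all $J\in\mathcal J$ with $J\ge J_1$. Here $J_1$ is a power of two that depends only on the stated parameters.

For $J<J_1$, the upper bound is immediate. The lower bound follows from the identity $f-S_{J_1}f=(\mathrm{Id}-S_{J_1})(f-S_Jf)$ and the bound $\|S_{J_1}\|\le C\sqrt{J_1}$. $\square$

**Proof of Theorem 2.2.** We may assume that $J_0$ is large. Put
$$
N=J_0^{1/d},\qquad\rho=\min\{M,J_0^{1/(d+1)}\}^{-1/d}.
$$
Then $Q=(N\rho)^{(d-1)/2}$, $1/M\le\rho^d$ and $1/(N\rho)\le\rho^d$. For $J\in I$ we have $\lambda_J\asymp N$, so Lemma A.1 gives $\|T_{J,\rho}g\|\le CQ\|g\|$. By the Cauchy–Schwarz inequality and (A.2),
$$
\|D_{J,\rho}g\|^2\le C\frac{N^{d-1}}\rho\sum_jw_{\lambda_J,\rho}(\lambda_j)\langle g,\varphi_j\rangle^2.
$$

By (A.1), the indices $J\in I$ for which $\lambda_J$ lies in a given interval of length $1/\rho$ span a range of length at most $CN^{d-1}/\rho$. There are at most $C\{1+M/(N\rho)\}$ of them. Hence, for every $\lambda$,
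$$
\frac1M\sum_{J\in I}w_{\lambda_J,\rho}(\lambda)\le C\Big(\frac1M+\frac1{N\rho}\Big)\le C\rho^d.
$$
Parseval's identity now gives $M^{-1}\sum_{J\in I}\|D_{J,\rho}g\|^2\le CQ^2\|g\|^2$. This proves the first inequality.

For the second, apply the first to $g-V_{\lambda_{J_0}}g$, and note that $S_J$ reproduces $V_{\lambda_{J_0}}g$ for every $J\ge J_0$. $\square$

## Appendix C: Proofs for Section 3

If $\lambda_J\ge N$, then $V_N\hat f_J=\tilde f_N$. By (F4), therefore,
$$
\inf_{J:\,\lambda_J\ge N}\|\hat f_J-f\|\ge c\|\tilde f_N-V_Nf\|. \tag{C.1}
$$

**Proof of Theorem 3.1.** Let $N=\epsilon(n/\log n)^{1/(2s+d)}$ for a small fixed $\epsilon$. If $J\in\mathcal J$ and $\lambda_J<N$, then $J\le CN^d$. On the event of Lemma A.3(i), all such $J$ satisfy, by (2.1),
$$
\|\hat f_J-f\|\ge cJ^{-s/d}-C\sqrt{J\log n/n}\ge(c\epsilon^{-s}-C\epsilon^{d/2})r_n(s).
$$
The last factor in parentheses is positive for small $\epsilon$. For all remaining $J$ simultaneously, (C.1) and Lemma A.3(ii) give the lower bound $c\epsilon^{d/2}r_n(s)$ with probability tending to one.

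Finally, a band containing both $f$ and $\hat f_{\hat J}$ has width at least $\|\hat f_{\hat J}-f\|$. $\square$

**Proof of Theorem 3.2.** On the event of Lemma A.3(i), we have $\|\tilde f-f\|\le C_2r_n(\underline t)$. The band then covers $f$ by the triangle inequality.

Let $f\in\Sigma(t,L)$ and $s=t-\kappa(a)$. Choose $k$ with $2^k\asymp(n/\log n)^{d/(2s+d)}$. By (2.3), some $J\in\mathcal J_a\cap[2^k,2^{k+1})$ has $\|S_Jf-f\|\le Cr_n(s)$. On the same event,
$$
\|\hat f_{\hat J}-\tilde f\|\le\|\hat f_J-f\|+\|\tilde f-f\|\le Cr_n(s)+C_2r_n(\underline t).\qquad\square
$$

**Proof of Theorem 3.3.** Let $J$ be the largest element of $\mathcal J$ not exceeding $\epsilon(n/\log n)^{d/(2s+d)}$. Outside an event of vanishing probability, $\hat J<J$ implies
$$
\|\hat f_{\hat J}-f\|\ge\|S_Jf-f\|-(C+C_3)\sqrt{J\log n/n}.
$$
By (2.1), this is at least $c\,r_n(s)$ for a small fixed $\epsilon$. If $\hat J\ge J$, apply (C.1) and Lemma A.3(ii) with $N=\lambda_J$. $\square$

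## Appendix D: Proofs for Section 4

We use $\|p_k\|=p_k(1)=\sqrt{2k+1}$ and the following estimates ([25], Theorems 7.3.3 and 8.21.2):
$$
p_k(\cos\theta)^2\le\frac C{\sin\theta},\qquad
p_k(\cos\theta)=\frac{2\cos((k+\frac12)\theta-\frac\pi4)}{\sqrt{\pi\sin\theta}}+O\Big(\frac1{k+1}\Big). \tag{D.1}
$$
The first holds on $(0,\pi)$, and the second holds uniformly on $[\pi/4,3\pi/4]$.

**Lemma D.1.** *For $N\ge2$ and bounded $g$,*
$$
\frac1N\sum_{N\le J<2N}\|S_Jg\|\le C\|g\|\log N.
$$

*Proof.* Assume that $\|g\|\le1$. Regard $g$ as a function on the unit sphere $S^2$ that depends only on the colatitude $\theta$. Then $S_Jg$ is its expansion in spherical harmonics of degree less than $J$, and degree $k$ has frequency $\sqrt{k(k+1)}$.

Apply Lemma A.1 on $S^2$ at the dyadic scales $1,1/2,\dots,\rho_*$, where $N\rho_*\in[2,4)$, and telescope. This writes $S_J$ as a uniformly bounded operator plus $O(\log N)$ pieces. The piece $U_J$ at scale $\rho$ has a kernel that vanishes beyond distance $4\rho$. It multiplies $p_k$ by a number $m_{J,k}$ with
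$$
|m_{J,k}|\le C(1+\rho|k-J|)^{-3}.
$$
It suffices to show that $N^{-1}\sum_J\|U_Jg\|^2\le C$ at each scale. By symmetry, we consider only $\theta\le\pi/2$.

If $\theta\ge\rho$, then $U_Jg(\cos\theta)$ depends only on the restriction of $g$ to a zone of measure at most $C\rho\theta$. By Parseval's identity and (D.1),
$$
|U_Jg(\cos\theta)|^2\le C\rho\theta\sum_km_{J,k}^2\,p_k(\cos\theta)^2\le C.
$$

If $\theta<\rho$, we may replace $g$ by its restriction to the polar cap of radius $5\rho$. The Legendre coefficients $c_k$ of this restriction do not depend on $J$ or $\theta$, and $\sum_kc_k^2\le C\rho^2$. Since $\sum_k|m_{J,k}|(2k+1)\le CN/\rho$,
$$
\sup_{\theta<\rho}|U_Jg(\cos\theta)|^2\le\frac{CN}\rho\sum_k|m_{J,k}|c_k^2.
$$
Averaging over $J$ and using $\sum_J|m_{J,k}|\le C/\rho$ gives a constant. $\square$

**Proof of Theorem 4.1.** Let $N=\lceil(\sqrt n\log n)^{1/(t+1)}\rceil$. Then $N=o(\sqrt n)$ and
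$$
N^{-t}\log N\asymp N/\sqrt n\asymp\ell_n(t).
$$

*Step 1: Part (ii).* By Jackson's theorem, $f$ is within $CN^{-t}$ of a polynomial of degree less than $N$. Apply Lemma D.1 to the difference. This gives a nonrandom $J\in[N,2N)$, depending on $f$, with $\|S_Jf-f\|\le C\ell_n(t)$.

Let $\xi=\hat f_J-S_Jf$ and $x_i=\cos(i\pi/(4J))$ for $0\le i\le4J$. Bernstein's inequality for trigonometric polynomials gives $\|\xi\|\le2\max_i|\xi(x_i)|$. By (D.1),
$$
v_i:=K_J(x_i,x_i)\le\frac{CJ^2}{1+\min\{i,4J-i\}}.
$$
Also, $|K_J(\cdot,x_i)|\le J\sqrt{v_i}$ and $\mathrm E_fK_J(X_1,x_i)^2\le Lv_i$. Hence
$$
\mathrm E_f\|\xi\|^4\le C\sum_i\frac{v_i^2}{n^2}\Big(1+\frac{J^2}n\Big)\le\frac{CJ^4}{n^2}.
$$
Thus $\|\hat f_J-f\|=O_{\mathrm P}(\ell_n(t))$, uniformly in $f$.

Now use Algorithm 1 with $a=1$ and $\underline t=t$, but with a different pilot $\tilde f$. Take the projection estimator onto piecewise polynomials of degree less than $\lceil t\rceil$ on $\lceil(n/\log n)^{1/(2t+1)}\rceil$ equal intervals. By Taylor's theorem and the argument of Lemma A.3(i), its error is at most $C_2r_n(t)$ with probability at least $1-1/n$. Since $r_n(t)=o(\ell_n(t))$, the triangle inequalities in the proof of Theorem 3.2 give (ii).

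*Step 2: The density for part (i).* Put
$$
\rho=N^{-2/3},\qquad N_1=N/(\log N)^{2/t},\qquad\zeta(s)=\chi(s/\rho)-\chi(Ns).
$$
On $[0,\infty)$, the function $\zeta$ takes values in $[0,1]$, equals one on $[1/N,\rho/2]$ and vanishes outside $[1/(2N),\rho]$.

For $1\le i\le\lceil N^{1/3}\rceil$, let $R_i=i/\rho$, and choose $\theta_i\in[\pi/3,\pi/2]$ at mutual distances at least $cN^{-1/3}$. Define
$$
G(\cos\theta)=\sum_i\zeta(|\theta-\theta_i|)\sin(R_i|\theta-\theta_i|),\qquad H(\cos\theta)=\chi(N_1(\theta-2\pi/3)).
$$
For large $n$, the supports of all the terms are disjoint and lie in $\theta\in[\pi/4,3\pi/4]$. Thus $\|G^{(k)}\|\le C_kN^k$ and $\|H^{(k)}\|\le C_kN_1^k$. Let
$$
F=N^{-t}G+N_1^{-t}H,\qquad f=1+\epsilon\Big(F-\int F\,d\mu\Big).
$$
For a small fixed $\epsilon$, this is a density in $\Sigma(t,L)$ with values in $[1/2,3/2]$. We bound $\|\hat f_J-f\|$ from below in three ranges of $J$.

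*Step 3: $J\le N_1/3$.* No polynomial of degree less than $J$ is within $1/4$ of $H$. Such a polynomial would have norm at most $5/4$, and it would change by at least $1/2$ over an angular interval of length $1/N_1$. Bernstein's inequality allows a change of at most $5/12$. Hence, for every sample,
$$
\|\hat f_J-f\|\ge\epsilon(N_1^{-t}/4-N^{-t})\ge c\,\ell_n(t).
$$

*Step 4: $N_1/3<J\le N$.* Summing the second formula in (D.1) gives, for $\theta,\theta'\in[\pi/4,3\pi/4]$,
$$
K_J(\cos\theta,\cos\theta')=\frac2{\pi\sqrt{\sin\theta\sin\theta'}}\,\frac{\sin J(\theta-\theta')}{\theta-\theta'}+O(\log N). \tag{D.2}
$$
Choose $i$ with $|J-R_i|\le1/\rho$, and put $x_J=\cos\theta_i$. Since $\int|G|\,d\mu\le CN^{-1/3}$, the remainder in (D.2) contributes $o(1)$ to $S_JG(x_J)$. The terms of $G$ with other indices contribute at most
$$
C\sum_{i'\ne i}\frac{\rho}{|\theta_i-\theta_{i'}|}\le CN^{-1/3}\log N.
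$$
Therefore
$$
S_JG(x_J)=\frac1\pi\int_0^\infty\zeta(s)\frac{\cos((J-R_i)s)-\cos((J+R_i)s)}s\,ds+O(1).
$$
The integral of the first cosine term is at least $\cos(1)\log(N\rho/2)$. For the second, split the integral at $s=1/(J+R_i)$. The lower part is $O(1+\log(N/N_1))=O(\log\log N)$. The upper part is $O(1)$ by integration by parts, since $\zeta$ has total variation at most two on $[0,\infty)$. Hence $S_JG(x_J)\ge c\log N$.

Furthermore, $G(x_J)=H(x_J)=0$, and (D.2) gives $|S_JH(x_J)|\le CN_1^{-1}\log N$. It follows that
$$
(S_Jf-f)(x_J)\ge cN^{-t}\log N\ge c\,\ell_n(t).
$$
At these interior points, $K_J(X_1,x_J)$ has variance at most $CN$ and absolute value at most $CN^{3/2}$. By Bernstein's exponential inequality and a union bound over $J$, with probability tending to one,
$$
\max_{N_1/3<J\le N}|(\hat f_J-S_Jf)(x_J)|\le C\Big(\sqrt{\frac{N\log n}n}+\frac{N^{3/2}\log n}n\Big)=o(\ell_n(t)).
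$$
This gives the required bound throughout the second range.

*Step 5: $J>N$.* Let $m=\lfloor N/2\rfloor$ and $q=K_m(1,\cdot)^2/m^2$. This polynomial has degree less than $N$, satisfies $\int q\,d\mu=1$, and obeys $0\le q\le q(1)=m^2$. For all $J>N$ simultaneously,
$$
\|\hat f_J-f\|\ge\Big|\int q\,(\hat f_J-f)\,d\mu\Big|=\Big|\frac1n\sum_{i=1}^nq(X_i)-\mathrm E_fq(X_1)\Big|. \tag{D.3}
$$
By Markov's inequality for polynomials, $q\ge m^2/2$ on $[1-1/(2N^2),1]$. Hence $\operatorname{Var}_fq(X_1)\asymp N^2$. Since $\|q\|=o(N\sqrt n)$, the Lindeberg central limit theorem applies. For small $c$ and large $n$, the right side of (D.3) therefore exceeds $cN/\sqrt n$ with probability at least $1-\varepsilon/2$.

Steps 3–5 show that $\inf_J\|\hat f_J-f\|>c\,\ell_n(t)$ with probability at least $1-\varepsilon$ for large $n$. A series band that covers $f$ is at least this wide, which proves (i). $\square$

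## References

[1] Armstrong, T. B. (2021). Adaptation bounds for confidence bands under self-similarity. *Bernoulli* **27** 1348–1370.

[2] Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: Pointwise and uniform results. *J. Econometrics* **186** 345–366.

[3] Bull, A. D. (2012). Honest adaptive confidence bands and self-similar functions. *Electron. J. Stat.* **6** 1490–1516.

[4] Busko, E. (1970). Fonctions continues et fonctions bornées non adhérentes dans $L^\infty(T)$ à la suite de leurs sommes partielles de Fourier. *Studia Math.* **34**.

[5] Cheeger, J., Gromov, M. and Taylor, M. (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* **17** 15–53.

[6] Chen, X. and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *J. Econometrics* **188** 447–465.

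[7] Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

[8] Coulhon, T., Kerkyacharian, G. and Petrushev, P. (2012). Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.* **18** 995–1066.

[9] Fefferman, C. (1973). A note on spherical summation multipliers. *Israel J. Math.* **15** 44–52.

[10] Geller, D. and Mayeli, A. (2009). Besov spaces and frames on compact manifolds. *Indiana Univ. Math. J.* **58** 2003–2042.

[11] Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

[12] Gronwall, T. H. (1913). Über die Laplacesche Reihe. *Math. Ann.* **74** 213–270.

[13] Hendriks, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.* **18** 832–849.

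[14] Hoffmann, M. and Nickl, R. (2011). On adaptive inference and confidence bands. *Ann. Statist.* **39** 2383–2409.

[15] Hörmander, L. (1968). The spectral function of an elliptic operator. *Acta Math.* **121** 193–218.

[16] Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III*. Springer, Berlin.

[17] Kerkyacharian, G., Nickl, R. and Picard, D. (2012). Concentration inequalities and confidence bands for needlet density estimators on compact homogeneous manifolds. *Probab. Theory Related Fields* **153** 363–404.

[18] Kuznetsova, O. I. and Podkorytov, A. N. (2014). On strong averages of spherical Fourier sums. *St. Petersburg Math. J.* **25**.

[19] Liflyand, E. R. (2006). Lebesgue constants of multiple Fourier series. *Online J. Anal. Comb.* **1**.

[20] Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25** 2547–2554.

[21] Oskolkov, K. I. (1971). The sharpness of the Lebesgue estimate for the approximation of functions with prescribed modulus of continuity by Fourier sums. *Trudy Mat. Inst. Steklov.* **112**.

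[22] Sogge, C. D. (1987). On the convergence of Riesz means on compact manifolds. *Ann. of Math.* **126** 439–447.

[23] Sogge, C. D. (2014). *Hangzhou Lectures on Eigenfunctions of the Laplacian*. Princeton Univ. Press, Princeton, NJ.

[24] Stein, E. M. (1958). Localization and summability of multiple Fourier series. *Acta Math.* **100** 93–147.

[25] Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.
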